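# Entropy Bounds for Probabilistic Circuits via Telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen et al. [2026] bound the entropy of a smooth and decomposable probabilistic circuit from above and below, and use the bounds to guide language model decoding. Their proof works with the distribution of all latent selections at once. We show that it is enough to look at one node. The chain rule compares the entropies of a node with those of its children, and the differences telescope when weighted by top-down probabilities. This one calculation gives both of their entropy formulas, together with an exact formula for the posterior entropy of the latent variables. The two bounds then follow term by term, and we obtain the exact error of each.

## 1 INTRODUCTION

Recent work by Chen et al. [2026] steers a language model with the future entropy of a hidden Markov model (HMM), viewed as a probabilistic circuit (PC). Their main result is that the observed variables $\mathbf X$ and latent selections $\mathbf Z$ of a PC satisfy

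$$H(\mathbf X|\mathbf Z)+H(\mathbf Z)-\tilde H(\mathbf Z|\mathbf X)\;\le\;H(\mathbf X)\;\le\;H(\mathbf X|\mathbf Z)+H(\mathbf Z),$$

where each term in the bounds is an explicit sum over nodes (their Corollary 4.1, Theorems 4.1 and 4.2, and Proposition 4.1).

To our knowledge, theirs is the only earlier proof of the lower bound for general PCs. It starts with five auxiliary results on the distribution of $(\mathbf X,\mathbf Z)$ and the probability of visiting a node. It then gives a separate argument for each of the three terms. The last of these expands $H(\mathbf Z|\mathbf X)$ along a topological order of all sum nodes, tracks the parent through which each node is entered, and shows that this parent does not matter.

We make two contributions. First, we replace this development with **one cancellation and one application of the chain rule per entropy**. We need no product formula for the joint distribution, no ordering of the sum nodes, and no proof that top-down probabilities are visiting probabilities. Second, the same calculation gives an **exact formula** for $H(\mathbf Z|\mathbf X)$, which the earlier proof only bounds. The whole proof consists of Section 3 and Appendices A and B.

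The ingredients have precedents. Shih and Ermon [2020] compute the entropy of a deterministic PC by a bottom-up recursion, and Liu and Van den Broeck [2021] combine sub-circuit entropies with top-down probabilities. Since latent augmentation makes a PC deterministic [Peharz et al., 2016], that recursion essentially gives the upper bound. Our cancellation is a circuit version of the leaf-average node-sum interchange for trees [Rueppel and Massey, 1994; see Böcherer, 2013]. What we add is the observation that the intractable term $H(\mathbf Z|\mathbf X)$ obeys the same kind of recursion, so the lower bound needs no machinery of its own.

## 2 PRELIMINARY

This section fixes notation, mostly following Chen et al. [2026]. Variables are discrete and input distributions have finite entropy. We use three textbook facts [Cover and Thomas, 2006, Chapter 2]:

- the chain rule, $H(A,B|D)=H(A|D)+H(B|A,D)$;
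- the inequalities $0\le H(A|B,D)\le H(A|B)$;
- the additivity of $H(A|B)$ over independent pairs $(A,B)$.

### 2.1 PROBABILISTIC CIRCUITS

**Definition 2.1** (Probabilistic circuit). A PC is a finite directed acyclic graph with root $n_r$ and $|P|$ edges. Its leaves form the set $\mathcal I$ of *input* nodes, each carrying a distribution $P_n=f_n$ on one variable. Every other node is either a *product* node, with $P_n=\prod_{c\in\mathrm{ch}(n)}P_c$, or a *sum* node, with $P_n=\sum_{c\in\mathrm{ch}(n)}\theta_{n,c}P_c$. We write $\mathcal S$ for the set of sum nodes. The *scope* $\mathbf X_n$ consists of the variables of the inputs at or below $n$.

Throughout, PCs are *smooth* (the children of a sum node have equal scopes), *decomposable* (the children of a product node have disjoint scopes), and *locally normalized* (the weights of a sum node are positive and add up to one).

**Definition 2.2** (Top-down probabilities). Put $\theta_{n,c}:=1$ on every edge leaving a product node. With $\mathrm{pa}(m)$ denoting the parents of $m$, let

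$$\mathrm{TD}(n_r):=1,\qquad \mathrm{TD}(m):=\sum_{n\in\mathrm{pa}(m)}\theta_{n,m}\,\mathrm{TD}(n)\quad(m\ne n_r).$$

Chen et al. work in an *alternating form*, where sum and product nodes alternate and inputs have only sum parents. They arrange the latter by inserting *dummy* sum nodes, whose only child is an input. On such circuits, Definition 2.2 agrees with theirs. Our proof of the bounds does not need this form.

### 2.2 HIDDEN MARKOV MODELS

An HMM has a Markov chain of states $Y_1,\dots,Y_T$ and draws each token $X_t$ from a distribution determined by $Y_t$. We take $Y_0$ to be constant. Its PC has one sum node for each $t$ and each value of $Y_{t-1}$. This node selects $Y_t$. The selected child multiplies the emission distribution of $X_t$ by the next sum node, if there is one.

## 3 FROM INDEPENDENT DRAWS TO THE LATENT-VARIABLE MODEL

We realize the latent-variable view [Peharz et al., 2016] by the usual sampling procedure, except that every node draws a sample whether or not the root uses it.

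**Definition 3.1** (Latent augmentation). Independently draw a value $\mathbf W_n\sim f_n$ at every input node and a child $J_n$ at every sum node, with $\Pr[J_n=c]=\theta_{n,c}$. The *output* of a node is an assignment to its scope together with a set of edges:

$$(\mathbf W_n,\mathbf Z_n):=\begin{cases}(\mathbf W_n,\ \emptyset)&n\text{ is an input node},\\[2pt] \big((\mathbf W_c)_{c\in\mathrm{ch}(n)},\ \bigcup_{c\in\mathrm{ch}(n)}\mathbf Z_c\big)&n\text{ is a product node},\\[2pt] \big(\mathbf W_{J_n},\ \{(n,J_n)\}\cup\mathbf Z_{J_n}\big)&n\text{ is a sum node}.\end{cases}$$

Let $(\mathbf X,\mathbf Z)$ be the output of the root. A node $n$ is *reached* if some path from the root to $n$ leaves each earlier sum node $m$ through $J_m$. Thus $\mathbf Z$ lists the edges $(m,J_m)$ of the reached sum nodes.

The output of a node depends only on the draws at or below it. This has three consequences.

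**(P)** At a product node, the children have disjoint scopes, so their sub-circuits share no node. Their outputs are therefore independent, and $\mathbf Z_n$ carries the same information as the tuple $(\mathbf Z_c)_c$.

**(S)** At a sum node, $J_n$ can be read from $\mathbf Z_n$ and is independent of the children's outputs. Given $J_n=c$, the output of $n$ is therefore distributed as that of $c$, with the fixed edge $(n,c)$ added.

**(R)** Whether a sum node $n$ is reached depends only on draws strictly above $n$, so this event is independent of $(J_n,\mathbf W_n)$. When it occurs, $\mathbf W_n$ is passed up to the root, so $\mathbf X_n=\mathbf W_n$.

By (P) and (S), the distribution of the output satisfies $P_n(x,z)=\prod_cP_c(x_c,z_c)$ at product nodes and $P_n(x,\{(n,c)\}\cup z)=\theta_{n,c}P_c(x,z)$ at sum nodes. This is the recursion by which Chen et al. define their augmentation. Likewise, the distribution of $\mathbf W_n$ satisfies the recursion of Definition 2.1, so $\mathbf X$ has the distribution of the circuit.

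## 4 BOUNDING THE ENTROPY OF PROBABILISTIC CIRCUITS

Both bounds come from expanding $H(\mathbf X,\mathbf Z)$ in its two orders:

$$H(\mathbf X)=H(\mathbf X|\mathbf Z)+H(\mathbf Z)-H(\mathbf Z|\mathbf X).\tag{1}$$

We state the results here and prove them in Appendix B.

### 4.1 THE UPPER BOUND

Since $H(\mathbf Z|\mathbf X)\ge0$, Equation 1 gives the first bound.

**Corollary 4.1** (Upper bound). *Every smooth, decomposable, locally normalized PC satisfies*

$$H(\mathbf X)\le H(\mathbf X,\mathbf Z)=H(\mathbf X|\mathbf Z)+H(\mathbf Z).$$

### 4.2 THREE EXACT ENTROPIES

All three terms on the right of Equation 1 are top-down weighted sums.

**Theorem 4.1** (Latent, conditional, and posterior entropy). *Every smooth, decomposable, locally normalized PC satisfies*

$$H(\mathbf Z)=\sum_{n\in\mathcal S}\mathrm{TD}(n)\,H(J_n)=-\sum_{n\in\mathcal S}\sum_{c\in\mathrm{ch}(n)}\mathrm{TD}(n)\,\theta_{n,c}\log\theta_{n,c},\tag{2}$$

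$$H(\mathbf X|\mathbf Z)=\sum_{n\in\mathcal I}\mathrm{TD}(n)\,H(f_n),\tag{3}$$

$$H(\mathbf Z|\mathbf X)=\sum_{n\in\mathcal S}\mathrm{TD}(n)\,H(J_n|\mathbf W_n).\tag{4}$$

**Remark.** Equations 2 and 3 are Theorems 4.1 and 4.2 of Chen et al. Given the input entropies, one top-down pass evaluates both in $O(|P|)$ time. Equation 4 is not tractable in general, because $\mathbf W_n$ can take exponentially many values.

### 4.3 THE LOWER BOUND

The lower bound keeps only some coordinates of $\mathbf W_n$ in Equation 4.

**Definition 4.1** (Local selection entropy; Chen et al., 2026). The *local scope* $\tilde{\mathbf X}_n\subseteq\mathbf X_n$ of a sum node $n$ consists of the variables of the inputs joined to $n$ by a downward path with no non-dummy sum node in its interior. Let

$$\tilde H_n:=H\big(J_n\,\big|\,\tilde{\mathbf X}_n,\ n\text{ is reached}\big),\qquad \tilde H(\mathbf Z|\mathbf X):=\sum_{n\in\mathcal S}\mathrm{TD}(n)\,\tilde H_n.$$

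We write $\tilde{\mathbf W}_n$ for the restriction of $\mathbf W_n$ to the local scope. The *local table* of $n$ lists the joint probabilities of $(J_n,\tilde{\mathbf X}_n)$ given that $n$ is reached. Let $V$ be the largest number of values of a local scope, and $C$ the largest number of children of a sum node.

**Proposition 4.1** (Lower bound). *Every smooth, decomposable, locally normalized PC satisfies*

$$H(\mathbf X)\ge H(\mathbf X|\mathbf Z)+H(\mathbf Z)-\tilde H(\mathbf Z|\mathbf X).$$

*The two sides differ by exactly $\sum_{n\in\mathcal S}\mathrm{TD}(n)\,I(J_n;\mathbf W_n|\tilde{\mathbf W}_n)$, where $I$ denotes mutual information. The term $\tilde H(\mathbf Z|\mathbf X)$ can be computed from the local tables in $O(V\cdot|P|)$ time.*

**Remark.** Chen et al. obtain the running time $O(C\cdot V\cdot|P|)$ by charging constant time per table entry. We use the same accounting, and the factor $C$ turns out to be unnecessary. Filling in the tables is a separate task, which takes $O(V\cdot|P|)$ time for HMMs and $O(V\cdot|\mathcal S|\cdot|P|)$ time in general. We do not claim $O(C\cdot V\cdot|P|)$ for arbitrary PCs with this task included, since that would detect triangles in $N$-vertex graphs in $O(N^2)$ time. Appendix C proves these statements.

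## 5 THE BOUNDS USED IN DECODING

For an HMM, the local scope at step $t$ is $X_t$. Definition 2.2 becomes the forward recursion of the Markov chain, so the sum node for $Y_{t-1}=y$ has top-down probability $\Pr[Y_{t-1}=y]$. Step $t$ thus contributes $H(Y_t|Y_{t-1})+H(X_t|Y_t)=H(X_t,Y_t|Y_{t-1})$ to the upper bound, and $H(Y_t|X_t,Y_{t-1})$ to $\tilde H(\mathbf Z|\mathbf X)$. The bounds therefore read

$$\sum_{t=1}^TH(X_t|Y_{t-1})\;\le\;H(X_1,\dots,X_T)\;\le\;\sum_{t=1}^TH(X_t,Y_t|Y_{t-1}).$$

The left side is a finite-horizon form of the first lower approximation of Birch [1962]. The lower bound of Chen et al. can thus be seen as extending that approximation from chains to circuits.

## 6 CONCLUSION

We proved the entropy bounds of Chen et al. by applying the chain rule at a single node and telescoping. The upper bound replaces each $H(J_n|\mathbf W_n)$ in Equation 4 by zero, and the lower bound replaces it by $H(J_n|\tilde{\mathbf W}_n)$. The argument uses only that the local scope is a subset of the scope. Any other subsets give a valid lower bound, and enlarging them never weakens it.

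---

# Supplementary Material

## A AN AUXILIARY RESULT FOR TOP-DOWN PROBABILITIES

We need one fact about top-down probabilities: they recover the value of any function at the root from its local increments.

**Lemma A.1** (Telescoping). *For a real function $g$ on the nodes, let $\Delta g(n):=g(n)-\sum_{c\in\mathrm{ch}(n)}\theta_{n,c}\,g(c)$. Then*

$$g(n_r)=\sum_n\mathrm{TD}(n)\,\Delta g(n).$$

*Proof.* The coefficient of $g(m)$ on the right is $\mathrm{TD}(m)-\sum_{n\in\mathrm{pa}(m)}\theta_{n,m}\mathrm{TD}(n)$. By Definition 2.2, this is $1$ at the root and $0$ elsewhere. □

## B PROOFS OF THE ENTROPY FORMULAS AND BOUNDS

### B.1 PROOF OF THEOREM 4.1 (THREE EXACT ENTROPIES)

By Lemma A.1, it suffices to find the increments of the three entropies.

*Proof.* Take $g(n)$ to be $H(\mathbf Z_n)$, $H(\mathbf W_n|\mathbf Z_n)$, or $H(\mathbf Z_n|\mathbf W_n)$. At an input node, these equal $0$, $H(f_n)$, and $0$. At a product node, each is additive over the children by (P). At a sum node, the chain rule and (S) give

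$$\begin{aligned}
H(\mathbf Z_n)&=H(J_n)+H(\mathbf Z_n|J_n)&&=H(J_n)+\textstyle\sum_c\theta_{n,c}\,H(\mathbf Z_c),\\
H(\mathbf W_n|\mathbf Z_n)&=H(\mathbf W_n|\mathbf Z_n,J_n)&&=\textstyle\sum_c\theta_{n,c}\,H(\mathbf W_c|\mathbf Z_c),\\
H(\mathbf Z_n|\mathbf W_n)&=H(J_n|\mathbf W_n)+H(\mathbf Z_n|\mathbf W_n,J_n)&&=H(J_n|\mathbf W_n)+\textstyle\sum_c\theta_{n,c}\,H(\mathbf Z_c|\mathbf W_c).
\end{aligned}$$

The increments $\Delta g(n)$ are therefore as follows.

| $g(n)$ | input node | product node | sum node |
|---|---|---|---|
| $H(\mathbf Z_n)$ | $0$ | $0$ | $H(J_n)$ |
| $H(\mathbf W_n\mid\mathbf Z_n)$ | $H(f_n)$ | $0$ | $0$ |
| $H(\mathbf Z_n\mid\mathbf W_n)$ | $0$ | $0$ | $H(J_n\mid\mathbf W_n)$ |

Lemma A.1 turns the three rows into Equations 2, 3, and 4. □

### B.2 PROOF OF PROPOSITION 4.1 (LOWER BOUND)

We compare $\tilde H(\mathbf Z|\mathbf X)$ with Equation 4 one term at a time.

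*Proof.* By (R), $\tilde H_n=H(J_n|\tilde{\mathbf W}_n)$. Since $\tilde{\mathbf W}_n$ is part of $\mathbf W_n$,

$$\tilde H_n-H(J_n|\mathbf W_n)=I(J_n;\mathbf W_n|\tilde{\mathbf W}_n)\ge0.$$

Multiply by $\mathrm{TD}(n)$ and sum over $n\in\mathcal S$. By Equation 4, the left side becomes $\tilde H(\mathbf Z|\mathbf X)-H(\mathbf Z|\mathbf X)$. Equation 1 now gives the bound and its exact error.

The local table of $n$ has at most $|\mathrm{ch}(n)|\cdot V$ entries, and $\tilde H_n$ is computed in time linear in that number. Since $\sum_{n\in\mathcal S}|\mathrm{ch}(n)|\le|P|$, the total time is $O(V\cdot|P|)$. □

## C THE COST OF FILLING IN THE LOCAL TABLES

This appendix supports the remark in Section 4.3 and is not used in the proofs above. Exact arithmetic operations, logarithms, and comparisons have unit cost. By (R) and (S), the entries of the local table of $n$ are $\theta_{n,c}P_c(\tilde x)$, where $P_c(\tilde x)$ is the marginal of child $c$ on $\tilde{\mathbf X}_n$.

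### C.1 COMPUTING THE TABLES

For fixed $n$ and $\tilde x$, one bottom-up pass gives $P_c(\tilde x)$ for all children $c$: evaluate the inputs on variables of $\tilde{\mathbf X}_n$ at $\tilde x$, and set the other inputs to $1$. This fills all tables of any PC in $O(V\cdot|\mathcal S|\cdot|P|)$ time.

Now suppose that, as in an HMM, every child $c$ of every sum node $n$ is an input, or a product whose dummy children cover exactly $\tilde{\mathbf X}_n$. Then $P_c(\tilde x)$ is the product of the corresponding input probabilities. Its table does not depend on the parent $n$ and takes $O(V\cdot(1+|\mathrm{ch}(c)|))$ time. All local tables together then take $O(V\cdot|P|)$ time.

### C.2 AN OBSTACLE FOR GENERAL CIRCUITS

**Proposition C.1** (Reduction from triangle detection). *If $\tilde H(\mathbf Z|\mathbf X)$ can be computed from the circuit alone in $O(C\cdot V\cdot|P|)$ time for every PC in alternating form, then triangles in $N$-vertex graphs can be detected in $O(N^2)$ time.*

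We know of no algorithm that detects triangles this quickly.

*Proof.* Let $A$ be the adjacency matrix of a graph with at least one edge, and let $X_1,\dots,X_N$ be binary. The *shielded product* of some nodes is an equal mixture of two product nodes that both have those nodes as children. It hides their inputs from the local scopes of higher nodes. Build the following nodes, inserting dummy sums and one-child products to obtain the alternating form.

1. For each $i$ and $b\in\{0,1\}$, let $\ell_{i,b}$ be the shielded product of a single input, the point mass at $X_i=b$.
2. Let $U_{i,i}:=\ell_{i,1}$. For $i<j$, let $U_{i,j}$ be the shielded product of $\ell_{i,1}$ and $U_{i+1,j}$.
3. Let $Q$ mix the $N$ products $\prod_i\ell_{i,A_{ki}}$, for $k=1,\dots,N$, through a binary tree of sum nodes.
4. For each edge $ij$, let the sum node $n_{ij}$ mix $Q$ with one product node. Its factors are the unshielded point masses at $X_i=1$ and $X_j=1$, and at most three nodes $U$ covering the other variables.

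Mix all the $n_{ij}$ through a binary tree, give all binary sum nodes equal weights, and discard unused nodes. The circuit is built in $O(N^2)$ time and has $C=2$ and $V\le4$.

Let $\mathcal S'$ consist of the sum nodes other than the $n_{ij}$. Each $n\in\mathcal S'$ has an empty local scope, a single child, or identically distributed children, so $\tilde H_n=H(J_n)$. The local scope of $n_{ij}$ is $\{X_i,X_j\}$, and its product child always emits $(1,1)$ there. Hence $\tilde H_{n_{ij}}>0$ exactly when $Q(X_i=X_j=1)>0$, that is, when $i$ and $j$ have a common neighbor. The graph therefore has a triangle if and only if

$$\tilde H(\mathbf Z|\mathbf X)>\sum_{n\in\mathcal S'}\mathrm{TD}(n)\,H(J_n),$$

and the right side takes $O(N^2)$ time to compute. □
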